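\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Optimal Convergence Exponent of Distributed Randomized PageRank Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On each fixed web, the distributed randomized PageRank algorithm (DRPA) of Ishii and Tempo is known to converge almost surely at the rate $o(k^{-1/2+\epsilon})$. This note determines the best polynomial rate that holds uniformly over all webs without dangling pages, when the updating pages are selected independently and uniformly. The answer has a phase transition in the teleportation parameter $\alpha$, at a threshold $\alpha_c\in(0.042,0.135)$. For each fixed $\alpha>\alpha_c$, including the usual value $0.15$, the worst-case expected $\ell_1$ error after $t$ updates per page is of exact order $t^{-1/2}$, with no dependence on the number of pages. For $\alpha<\alpha_c$ the optimal exponent is strictly less than $1/2$. It is characterized by a moment growth rate of the random link matrices, and it is of order $\alpha$ as $\alpha\to0$. A finite-time pathwise bound and the exact almost sure rate are also given.
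\end{abstract}

\section{Introduction}

PageRank \cite{BrinPage} ranks web pages by the long-run behavior of a random surfer. Let the web be a directed graph on the pages $1,\dots,n$, $n>2$, and let $n_j$ be the number of links leaving page $j$. The link matrix $A=[a_{ij}]$ has entries
\begin{align}\label{eq:A}
a_{ij}=\begin{cases}1/n_j,&\text{if page $j$ links to page $i$},\\ 0,&\text{otherwise}.\end{cases}
\end{align}
At each step the surfer follows a random link with probability $1-\alpha$, and is teleported to a uniformly chosen page with probability $\alpha\in(0,1)$. The PageRank vector $x^*$ is the stationary law of the surfer. The customary choice is $\alpha=0.15$.

Since $n$ is very large, it is attractive to let the pages compute $x^*$ themselves. In the DRPA of Ishii and Tempo \cite{IT}, a randomly selected page exchanges values with its neighbors at each step, and $x^*$ is estimated by the time average $\overline x_k$ of the states. For fixed $\alpha$, the Euclidean mean square error is shown in \cite{IT} to be $O(n/k)$. Zhao, Chen, and Fang \cite{ZCF} proved that $\overline x_k\to x^*$ almost surely, with error $o(k^{-1/2+\epsilon})$ on each fixed web. They asked how the rate is related to $n$.

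Almost sure convergence was later extended to general randomized affine dynamics in \cite{RFTI}. DRPA is also an averaged linear stochastic approximation scheme. Finite-time bounds for such schemes are given in \cite{Mou,Durmus}, in Euclidean norm or, under an $\ell_\infty$ contraction condition, in $\ell_\infty$ norm. Other work changes the algorithm, to admit more general randomization \cite{LeiChen} or to obtain exponential convergence \cite{You,Dai,Suzuki}. The present note concerns the original algorithm.

We measure the error in the $\ell_1$ norm. This norm dominates the Euclidean norm, and it remains informative when all PageRank values are small. The bound of \cite{IT} gives an $\ell_1$ error $O(n/\sqrt k)$, which is useful only after about $n^2$ steps. To our knowledge, no bound was available that gives a small $\ell_1$ error after a number of updates per page independent of $n$.

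For webs without dangling pages, and for independent uniform selections, we prove the following.
\begin{itemize}
\item For $\alpha\geq1/7$, the expected error is at most $C\sqrt{n/k}$ with an absolute constant $C$. A bound in terms of $n/k$ holds for every $\alpha$, and it has a pathwise version valid simultaneously for all $k\ge n$ (Theorem \ref{T1}).
\item On a fixed web, the exact almost sure rate is $\sqrt{\log\log k/k}$ unless $A$ is symmetric. For fixed $\alpha$, the worst-case constant is of order $\sqrt n$ (Theorem \ref{T2}).
\item As $\alpha\to0$, reaching expected error $1/2$ on all webs takes $e^{\Theta(1/\alpha)}$ updates per page (Theorems \ref{T1} and \ref{T3}).
\item The best exponent of $n/k$ valid on all webs is characterized for every $\alpha$. It equals $1/2$ exactly when $\alpha\ge\alpha_c$, where $0.042<\alpha_c<0.135$ (Theorem \ref{T4}).
\end{itemize}

Some of the tools are borrowed. Computing second moments through a pair of particles is familiar from the averaging process \cite{AL}, whose $\ell_1$ convergence is studied in \cite{CDSZ}. The fractional moment argument for Theorem \ref{T3} follows an idea from multiplicative cascades and directed polymers \cite{KP,CV}. The stationary solution and the martingale in Section III-A are standard; see, e.g., \cite{RFTI,Durmus}.

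Section II describes the algorithm and states the theorems, and Section III proves them. Section IV treats simultaneous updates. Section V lists what remains open.

{\em Notations.} Stochastic matrices are column stochastic, and inequalities between vectors or matrices are entrywise. We write $e_i$ for the $i$th unit vector and $u$ for the vector with all entries $1/n$. For a real random variable $Y$, $|Y|_p=(E|Y|^p)^{1/p}$. The value of a constant $C$ may change from line to line.

\section{Distributed Randomized PageRank Algorithm}

As in \cite{IT,ZCF}, we make the following assumption.
\begin{itemize}
\item[A1)] Every page has an outgoing link, so that the matrix (\ref{eq:A}) is stochastic.
\end{itemize}
Let $\mathscr W$ be the class of all webs, of all sizes $n>2$, that satisfy A1). Self-links are allowed, although none of our examples uses them. The PageRank vector is
\[
x^*=Gu,\qquad G\triangleq\alpha\big(I-(1-\alpha)A\big)^{-1}=\alpha\sum_{j\ge0}(1-\alpha)^jA^j .
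\]
The matrix $G$ is stochastic and $G\ge\alpha I$.

The stochastic matrix associated with page $i$ is
\begin{align}\label{eq:Ai}
(A_i)_{jl}=\begin{cases}a_{jl},&\text{if }j=i\text{ or }l=i,\\ 1-a_{il},&\text{if }j=l\ne i,\\ 0,&\text{otherwise}.\end{cases}
\end{align}
Thus a selected page sends all its mass along its links, and takes from each other page $l$ the fraction $a_{il}$ of the mass of $l$. Let $\{\theta(k)\}$ be independent and identically distributed (iid), uniformly on $\{1,\dots,n\}$. Starting from a probability vector $x_0$, DRPA computes
\begin{align}\label{eq:alg}
x_{k+1}=(1-\alpha_1)A_{\theta(k)}x_k+\alpha_1u,\qquad \overline x_k=\frac1k\sum_{l=0}^{k-1}x_l,
\end{align}
where
\[
\alpha_1=\frac{2\alpha}{n-\alpha(n-2)}=\frac{\lambda}{n+\lambda},\qquad \lambda\triangleq\frac{2\alpha}{1-\alpha}.
\]
Note that $2\alpha/n\le\alpha_1\le\lambda/n$ and $1-\alpha_1=(1+\lambda/n)^{-1}$.

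\begin{lemma}\label{L1}
(\cite{IT}) Let $\overline A=EA_{\theta(k)}$ and $B=(1-\alpha_1)\overline A$. Then
\[
\overline A=\Big(1-\frac2n\Big)I+\frac2nA,\qquad G(I-B)=\alpha_1I,\qquad x^*=Bx^*+\alpha_1u.
\]
\end{lemma}
The first identity also holds with self-links, since both sides have the same off-diagonal entries and column sums. The other two follow from it.

After $k$ steps, a page has been selected $k/n$ times on average. This suggests the following measure of performance.

\begin{definition}
For $t\ge1$, let $\varepsilon_\alpha(t)$ be the supremum of $E\|\overline x_k-x^*\|_1$ over all webs in $\mathscr W$, all probability vectors $x_0$, and all $k\ge tn$. The {\em optimal exponent} is
\[
\gamma^*(\alpha)=\sup\{\gamma\ge0:\ \varepsilon_\alpha(t)=O(t^{-\gamma})\text{ as }t\to\infty\}.
\]
\end{definition}

It will be expressed through a function that does not involve $\alpha$. Put $\Phi(k,j)=A_{\theta(k-1)}\cdots A_{\theta(j)}$ for $k>j$, $\Phi(j,j)=I$, and $\Phi_m=\Phi(m,0)$.

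\begin{definition}
For $\gamma\in[0,1)$ and $p=1/(1-\gamma)$, let
\begin{align*}
H_\gamma(m)&=\sum_{i=1}^n\big|(\Phi_mu)_i\big|_p,\\
\Lambda(\gamma)&=\inf\Big\{\mu\ge0:\ \sup_{\mathscr W}\ \sup_{m\ge0}\ (1+\mu/n)^{-m}H_\gamma(m)<\infty\Big\}.
\end{align*}
\end{definition}

We can now state the results.

\begin{theorem}\label{T1}
Let
\[
\gamma_0=\min\Big\{\frac12,\frac{3\alpha}{1-\alpha}\Big\},\qquad \psi_k=\min\Big\{\Big(\frac nk\Big)^{\gamma_0},\frac n{\sqrt{\alpha k}}\Big\}.
\]
There is an absolute constant $C$ such that, for every web in $\mathscr W$, every $\alpha\in(0,1)$, and every probability vector $x_0$:
\begin{itemize}
\item[i)] $E\|\overline x_k-x^*\|_1\le C\psi_k$ for all $k\ge n$;
\item[ii)] for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\overline x_k-x^*\|_1\le C\psi_k+C\sqrt{\frac n{\alpha k}\log\frac{\log_2(4k/n)}\delta}\qquad\text{for all }k\ge n.
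\]
\end{itemize}
\end{theorem}

\begin{remark}
On a fixed web, ii) gives the rate $O(\sqrt{\log\log k/k})$ a.s., so it contains Theorems 1 and 2 of \cite{ZCF}. For $\alpha\ge1/7$ we have $\gamma_0=1/2$. Expected $\ell_1$ error $\epsilon$ is then reached in $O(n/\epsilon^2)$ steps, whereas the mean square bound of \cite{IT} gives $O(n^2/\epsilon^2)$.
\end{remark}

\begin{theorem}\label{T2}
For every web in $\mathscr W$ and every $\alpha\in(0,1)$ there is a number $\sigma\le\sqrt{n/\alpha}$, given by (\ref{eq:sigma}) below, such that for every probability vector $x_0$,
\[
\limsup_{k\to\infty}\sqrt{\frac k{2\log\log k}}\ \|\overline x_k-x^*\|_1=\sigma\quad\text{a.s.}
\]
We have $\sigma=0$ if and only if $A$ is symmetric. For each $n>2$ there is a web with $\sigma\ge\alpha(1-\alpha)^2\sqrt n/17$.
\end{theorem}

\begin{theorem}\label{T3}
There is an absolute constant $K\ge2$ with the following property. If $\alpha\le1/K$, $t\ge1$, and $n\ge(2t)^K$, then some web in $\mathscr W$ with $n$ pages, each having at most two outgoing links, satisfies, for $x_0=u$,
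\[
E\|\overline x_k-x^*\|_1\ge(2t)^{-K\alpha}\qquad\text{for all }1\le k\le tn.
\]
\end{theorem}

\begin{theorem}\label{T4}
On $[0,1/2]$ the function $\Lambda$ is continuous, convex, and strictly increasing, with $\Lambda(0)=0$. The number
\[
\alpha_c\triangleq\frac{\Lambda(1/2)}{2+\Lambda(1/2)}
\]
satisfies $0.042<\alpha_c<0.135$, and the following assertions hold.
\begin{itemize}
\item[i)] If $\alpha>\alpha_c$, there are $c_\alpha,C_\alpha>0$ such that $c_\alpha t^{-1/2}\le\varepsilon_\alpha(t)\le C_\alpha t^{-1/2}$ for all $t\ge1$.
\item[ii)] If $\alpha\le\alpha_c$, then $\gamma^*(\alpha)$ is the unique root in $(0,1/2]$ of
\[
\Lambda(\gamma)=\frac{2\alpha}{1-\alpha}.
\]
In particular, $\gamma^*(\alpha)<1/2$ for $\alpha<\alpha_c$.
\item[iii)] For all $\alpha\in(0,1)$, $\gamma_0\le\gamma^*(\alpha)\le\min\{1/2,K\alpha\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The almost sure constant $\sigma$ is $O(\sqrt n)$ for every fixed $\alpha$. Hence the transition in Theorem \ref{T4} cannot be detected from the almost sure rate on a fixed web. It appears only when $k$ and $n$ grow together.
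\end{remark}

\section{Convergence Analysis}

Besides Doob's inequalities and optional stopping, we use three classical results.

\begin{proposition}\label{P1}
(\cite{vBE}) If $Y_1,\dots,Y_r$ are independent with zero mean and $1\le p\le2$, then $E|\sum_jY_j|^p\le2\sum_jE|Y_j|^p$.
\end{proposition}

\begin{proposition}\label{P2}
(\cite{McD}) Let $T$ be a function of $r$ independent random elements that changes by at most $c$ when any one of them is changed. Then $Ee^{z(T-ET)}\le e^{z^2rc^2/8}$ for all $z>0$.
\end{proposition}

\begin{proposition}\label{P3}
(\cite{Stout,Bill}) Let $S_k$ be the partial sums of a bounded, stationary, ergodic, real martingale difference sequence with variance $s^2$. Then $\limsup_kS_k/\sqrt{2k\log\log k}=s$ a.s., and $S_k/\sqrt k$ converges in law to the centered normal distribution with variance $s^2$.
\end{proposition}

\subsection{Two representations of the error}

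Extend the iid sequence $\{\theta(k)\}$ to negative times, and let $\mathscr F_k=\sigma\{\theta(l):l<k\}$. The probability vectors
\begin{align}\label{eq:stat}
\tilde x_l=\alpha_1\sum_{m\ge0}(1-\alpha_1)^m\Phi(l,l-m)u
\end{align}
form a stationary ergodic solution of the recursion in (\ref{eq:alg}). By Lemma \ref{L1}, $E\tilde x_l=x^*$. Since the $A_i$ are stochastic,
\begin{align}\label{eq:forget}
\|x_l-\tilde x_l\|_1\le2(1-\alpha_1)^l .
\end{align}

Next define
\begin{align}\label{eq:N}
N_k=\alpha_1\sum_{l=0}^{k-1}(x_l-x^*)+G(x_k-x_0).
\end{align}
By Lemma \ref{L1},
\begin{align}\label{eq:dN}
N_{k+1}-N_k=G(x_{k+1}-Bx_k-\alpha_1u)=(1-\alpha_1)G(A_{\theta(k)}-\overline A)x_k .
\end{align}
Thus $\{N_k,\mathscr F_k\}$ is a martingale, and
\begin{align}\label{eq:Nclose}
\|N_k-\alpha_1k(\overline x_k-x^*)\|_1\le2 .
\end{align}

\begin{lemma}\label{L2}
For $\gamma\in(0,1/2]$ and $k\ge1$,
\begin{align}\label{eq:mean1}
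E\|\overline x_k-x^*\|_1\le\frac2{\alpha_1k}+8\alpha_1\sum_{m\ge1}(1-\alpha_1)^m\Big(\frac mk\Big)^\gamma H_\gamma(m).
\end{align}
If $H_\gamma(m)\le K_0(1+\mu/n)^m$ for all $m$, where $0\le\mu<\lambda$, then
\begin{align}\label{eq:mean2}
E\|\overline x_k-x^*\|_1\le2\Big(\frac n{\alpha k}\Big)^\gamma+\frac{8K_0\lambda}{\lambda-\mu}\Big(\frac{n+\mu}{(\lambda-\mu)k}\Big)^\gamma .
\end{align}
\end{lemma}

{\em Proof:} By (\ref{eq:forget}), replacing $x_l$ by $\tilde x_l$ changes the average by at most $2/(\alpha_1k)$. The term $m=0$ of (\ref{eq:stat}) is not random. Fix $m\ge1$ and $i$, and put $Y_l=(\Phi(l,l-m)u)_i$.

Suppose $m\le k$, and split $\{0,\dots,k-1\}$ into residue classes modulo $m$. Each class has at most $2k/m$ elements, and the $Y_l$ within a class are independent. Proposition \ref{P1} gives
\[
\Big|\frac1k\sum_{l<k}(Y_l-EY_l)\Big|_p\le\frac mk\Big(\frac{4k}m\Big)^{1/p}2|Y_0|_p\le8\Big(\frac mk\Big)^\gamma|Y_0|_p .
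\]
For $m>k$ the last bound follows from the triangle inequality. Summing over $i$ and $m$ proves (\ref{eq:mean1}).

For (\ref{eq:mean2}), put $\rho=(n+\mu)/(n+\lambda)$. Jensen's inequality for the geometric distribution gives
\[
\alpha_1\sum_m\rho^mm^\gamma\le\frac{\alpha_1}{1-\rho}\Big(\frac\rho{1-\rho}\Big)^\gamma=\frac\lambda{\lambda-\mu}\Big(\frac{n+\mu}{\lambda-\mu}\Big)^\gamma .
\]
The error never exceeds $2$, so the first term of (\ref{eq:mean1}) may be replaced by $\min\{2,n/(\alpha k)\}\le2(n/(\alpha k))^\gamma$.
\hfill$\blacksquare$

\begin{lemma}\label{L3}
Let $T_k=\alpha_1k\|\overline x_k-x^*\|_1$. For every $y>0$,
\[
\mathbb P\Big\{\max_{l\le k}T_l\ge ET_k+4+y\Big\}\le\exp\Big(-\frac{y^2}{8(\alpha_1k+1)}\Big).
\]
\end{lemma}

{\em Proof:} Group $\theta(0),\dots,\theta(k-1)$ into at most $\alpha_1k+1$ consecutive blocks of length at most $b=\lceil1/\alpha_1\rceil$. Changing one block changes at most $b$ states by at most $2$ each in the $\ell_1$ norm. Afterwards the difference contracts by the factor $1-\alpha_1$ per step. Hence $T_k$ changes by at most $2\alpha_1(b+1/\alpha_1-1)\le4$, and Proposition \ref{P2} yields
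\[
Ee^{z(T_k-ET_k)}\le e^{2z^2(\alpha_1k+1)}.
\]
Apply Doob's maximal inequality to the submartingale $e^{z\|N_l\|_1}$ and use (\ref{eq:Nclose}) twice. The probability in question is at most $e^{-zy+2z^2(\alpha_1k+1)}$. Take $z=y/(4(\alpha_1k+1))$.
\hfill$\blacksquare$

\subsection{Growth of moments along routes}

To remove the dimension from $H_\gamma$, we follow the mass along one sequence of links at a time.

For a page $v$, let $O_v$ be the set of pages other than $v$ to which $v$ links, and let $s_v=1-a_{vv}$. If this set is empty, then $s_v=0$, and we let $O_v$ consist of one arbitrary page different from $v$. With $q_v=1/|O_v|$, we have $a_{wv}=s_vq_v$ for $w\in O_v$.

A {\em route} is a sequence $\pi=(v_0,v_1,\dots)$ with $v_{i+1}\in O_{v_i}$. Pages may recur, but $v_{i+1}\ne v_i$. Every finite route extends to an infinite one. Along a route write $s_i,q_i$ for $s_{v_i},q_{v_i}$, and define vectors in $\mathbb R^n$ by
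\[
f_i=e_{v_i}+e_{v_{i+1}},\qquad g_i=e_{v_i}+q_i\sum_{w\in O_{v_i}}e_w .
\]
The entries of each lie in $[0,1]$ and sum to $2$. By (\ref{eq:Ai}),
\begin{align}\label{eq:entries}
(A_w)_{v_{i+1},v_i}=q_is_if_i(w),\qquad(A_w)_{v_i,v_i}=1-s_ig_i(w).
\end{align}
Let $Z_0(0)=1$ and $Z_0(i)=0$ for $i>0$, and define
\begin{align}\label{eq:Z}
Z_{m+1}(i)=\big[1-s_ig_i(\theta(m))\big]Z_m(i)+s_{i-1}f_{i-1}(\theta(m))Z_m(i-1),
\end{align}
where the last term is absent for $i=0$. The nonnegative variable $Z_m(L)=Z_m^\pi(L)$ depends on the route only through $v_0,\dots,v_L$.

Expand $(\Phi_m)_{wv}$ as a sum over sequences of pages, and group the sequences by the route left after consecutive repetitions are deleted. By (\ref{eq:entries}),
\begin{align}\label{eq:expand}
(\Phi_m)_{wv}=\sum_{L\ge0}\ \sum_{(v_0,\dots,v_L):\,v_0=v,\,v_L=w}q_0\cdots q_{L-1}Z_m^\pi(L).
\end{align}
For given $v_0$ and $L$, the weights $q_0\cdots q_{L-1}$ of all routes sum to one. Minkowski's inequality therefore gives
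\begin{align}\label{eq:Hroute}
H_\gamma(m)\le\sum_{L\ge0}\sup_\pi|Z_m^\pi(L)|_p .
\end{align}

\begin{lemma}\label{L4}
$\Lambda$ is finite and convex on $[0,1)$, and $\Lambda(0)=0$. Moreover, $H_\gamma(m)\le H_{1/2}(m)^{2\gamma}$ for $\gamma\le1/2$.
\end{lemma}

{\em Proof:} Let $W_m=\sum_i2^iZ_m(i)$. Then
\[
W_{m+1}=\sum_i2^iZ_m(i)\big[1-s_ig_i(\theta(m))+2s_if_i(\theta(m))\big].
\]
The bracket lies in $[0,3]$, and it is at most $1$ unless $\theta(m)\in\{v_i,v_{i+1}\}$. Minkowski's inequality, conditionally on $\mathscr F_m$, gives $|W_{m+1}|_p\le(1+2\cdot3^p/n)|W_m|_p$. Since $Z_m(L)\le2^{-L}W_m$, (\ref{eq:Hroute}) shows that $\Lambda(\gamma)\le2\cdot3^p$.

By H\"older's inequality, $|Y|_p$ is log-convex in $1/p=1-\gamma$, and hence so is the sum $H_\gamma(m)$. Together with the arithmetic--geometric mean inequality for the factors $1+\mu/n$, this proves that $\Lambda$ is convex. The remaining assertions follow from $H_0(m)=1$.
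\hfill$\blacksquare$

We need precise information when $p=2$. For a function $F$ on pairs of nonnegative integers and a fixed pair $(i,j)$, write $F_{00},F_{10},F_{01},F_{11}$ for its values at $(i,j)$, $(i+1,j)$, $(i,j+1)$, $(i+1,j+1)$. Unprimed symbols will refer to index $i$ and primed ones to index $j$. Averaging (\ref{eq:Z}) over $\theta(m)$ gives
\begin{align}\label{eq:pair}
E\sum_{i,j}Z_{m+1}(i)Z_{m+1}(j)F(i,j)=E\sum_{i,j}Z_m(i)Z_m(j)\Big(F+\frac1n\mathcal QF\Big)(i,j),
\end{align}
where
\begin{align}\label{eq:Q}
\mathcal QF(i,j)={}&2s(F_{10}-F_{00})+2s'(F_{01}-F_{00})\nonumber\\
&+ss'\big[\langle f,f'\rangle F_{11}-\langle f,g'\rangle F_{10}-\langle g,f'\rangle F_{01}+\langle g,g'\rangle F_{00}\big].
\end{align}
The total coefficient of each of $F_{10},F_{01},F_{11}$ lies in $[0,2]$.

\begin{lemma}\label{L5}
$\Lambda(1/2)\le0.31$.
\end{lemma}

{\em Proof:} Fix an infinite route in any web. Let $F=1+h$, where, with $b=1-\max\{q_i,q_j\}$,
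\[
h(i,j)=\begin{cases}
b/4,&\text{if }v_{i+1}=v_{j+1}\text{ and }v_i=v_j,\\
b/7,&\text{if }v_{i+1}=v_{j+1}\text{ and }v_i\ne v_j,\\
0,&\text{if }v_{i+1}\ne v_{j+1}.
\end{cases}
\]
We claim that
\begin{align}\label{eq:Lyap}
\mathcal QF\le0.62F.
\end{align}
The right side of (\ref{eq:Q}) is affine in each of $s,s'\in[0,1]$, so it is enough to consider $s,s'\in\{0,1\}$. If $ss'=0$, it is at most $2\max h\le1/2$.

Let $s=s'=1$. Write $v=v_i$, $w=v_{i+1}$, $O=O_v$, and similarly $v',w',O'$. Then
\[
\mathcal QF=J+\langle f,f'\rangle h_{11}+(2-\langle f,g'\rangle)h_{10}+(2-\langle g,f'\rangle)h_{01}-(4-\langle g,g'\rangle)h_{00},
\]
where
\[
J=\langle f-g,f'-g'\rangle=1_{\{w=w'\}}-q'1_{\{w\in O'\}}-q1_{\{w'\in O\}}+qq'|O\cap O'|.
\]
Note that $qq'|O\cap O'|\le\min\{q,q'\}$. Note also that $w=w'$ implies $h_{10}=h_{01}=0$, because consecutive pages of a route differ. We must show that $\mathcal QF-0.62h_{00}\le0.62$.

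{\em Case 1: $w=w'$ and $v=v'$.} Here $J=b$, $\langle f,f'\rangle=2$, $h_{11}\le1/4$, and $\langle g,g'\rangle=2-b$. Hence
\[
\mathcal QF-0.62h_{00}\le b+\frac12-(2.62+b)\frac b4=\frac12+0.345b-\frac{b^2}4\le\frac12+0.345^2<0.62 .
\]

{\em Case 2: $w=w'$ and $v\ne v'$.} Here $J\le1-q-q'+\min\{q,q'\}=b$, $\langle f,f'\rangle=1$, and $\langle g,g'\rangle\le q+q'+\min\{q,q'\}\le3(1-b)$. Hence
\[
\mathcal QF-0.62h_{00}\le b+\frac14-(1.62+3b)\frac b7\le\frac14+\frac{5.38^2}{84}<0.6 .
\]

{\em Case 3: $w\ne w'$.} Here $h_{00}=0$. Put $c=\min\{q,q'\}$. If $w\in O'$ or $w'\in O$, then $J\le0$. Otherwise $|O\cap O'|\le\min\{|O|,|O'|\}-1$. In both situations $J\le c(1-c)$.

Suppose $h_{11}>0$. Then $v_{i+2}=v_{j+2}$, and this page differs from both $w$ and $w'$, so $h_{10}=h_{01}=0$. Since $w\ne w'$, we also have $h_{11}\le1/7$. Thus $\mathcal QF\le1/4+2/7<0.62$.

Suppose $h_{11}=0$. If $w\ne v'$, then $h_{10}\le(1-c)/7$. If $w=v'$, then $h_{10}\le(1-c)/4$ and $\langle f,g'\rangle\ge1$. In either case $(2-\langle f,g'\rangle)h_{10}\le2(1-c)/7$. The same bound holds for the term with $h_{01}$. Therefore
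\[
\mathcal QF\le(1-c)\Big(c+\frac47\Big)\le\Big(\frac{11}{14}\Big)^2<0.62 .
\]

This proves (\ref{eq:Lyap}). Now let $\mu>0.31$, choose $z>1$ with $0.62+7.5(z^2-1)\le2\mu$, and set $F_z(i,j)=z^{i+j}F(i,j)$. Since $1\le F\le5/4$ and the three coefficients mentioned after (\ref{eq:Q}) lie in $[0,2]$,
\[
z^{-i-j}\mathcal QF_z\le\mathcal QF+7.5(z^2-1)\le2\mu F .
\]
Iterating (\ref{eq:pair}) gives $z^{2L}EZ_m(L)^2\le\frac54(1+2\mu/n)^m$. By (\ref{eq:Hroute}),
\[
H_{1/2}(m)\le\frac{2z}{z-1}\Big(1+\frac\mu n\Big)^m ,
\]
and $z$ does not depend on the web.
\hfill$\blacksquare$

Below we use the elementary inequality $(1-2/n)^{n-1}\ge1/9$, valid for $n\ge3$.

\begin{lemma}\label{L6}
Let $\phi=1.6956\ldots$ be the real root of $\phi^3=\phi^2+2$. Then $\Lambda(1/2)\ge1/\phi-1/2>0.0897$.
\end{lemma}

{\em Proof:} Take the complete $d$-ary tree of depth $D$, $d\ge2$, in which each internal page links to its children and each leaf links to the root $o$. At least half of the pages are leaves, so
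\[
E(\Phi_nu)_o=(\overline A^nu)_o\ge2(1-2/n)^{n-1}(Au)_o\ge1/9 .
\]
Conditional Jensen's inequality gives $|(\Phi_{m+n}u)_v|_2\ge\frac19|(\Phi_m)_{vo}|_2$ for every page $v$. Let $Z$ correspond to a fixed route from the root to a leaf. By (\ref{eq:expand}) and symmetry, each of the $d^i$ pages $v$ of depth $i$ satisfies $|(\Phi_m)_{vo}|_2\ge d^{-i}|Z_m(i)|_2$. Consequently,
\begin{align}\label{eq:tree}
81H_{1/2}(m+n)^2\ge\Big(\sum_{i<D}|Z_m(i)|_2\Big)^2\ge\sum_{i,j<D}EZ_m(i)Z_m(j).
\end{align}

Let $\mathcal Q$ now denote the operator (\ref{eq:Q}) for a ray of the infinite $d$-ary tree, for which $s=1$ and $q=1/d$. It is bounded on bounded functions, and $e^{t\mathcal Q}$ preserves positivity. Indices never decrease in (\ref{eq:Z}). So for $i,j<D$, the moment $EZ_m(i)Z_m(j)$ equals the entry of $(I+\mathcal Q/n)^m$ from $(0,0)$ to $(i,j)$. Take $m=tn$ for a fixed integer $t$, and let $D\to\infty$. By Fatou's lemma, the lower limit of the right side of (\ref{eq:tree}) is at least $(e^{t\mathcal Q}1)(0,0)$.

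Put $r=2/(1+\phi)$ and $\nu=2/\phi-1$. The equation for $\phi$ is equivalent to $\nu=\phi+2r-3$. Define $F(i,i)=\phi$ and $F(i,j)=r^{|i-j|-1}$ for $i\ne j$. Then (\ref{eq:Q}) gives
\[
\mathcal QF=\begin{cases}
2\phi+2(1-q)-(3-q)\phi=(1-q)\nu F,&\text{if }i=j,\\
1+\phi+(2-q)r-(4-q)\ge\nu F,&\text{if }|i-j|=1,\\
2(r+1/r-2)F=\nu F,&\text{if }|i-j|\ge2.
\end{cases}
\]
Since $F\le\phi=F(0,0)$, we obtain $(e^{t\mathcal Q}1)(0,0)\ge e^{(1-q)\nu t}$.

If $H_{1/2}(m)\le K_0(1+\mu/n)^m$ on all webs, it follows that $9K_0e^{\mu(t+1)}\ge e^{(1-q)\nu t/2}$ for all $t$ and $d$. Hence $\mu\ge\nu/2$.
\hfill$\blacksquare$

\subsection{Proofs of the theorems}

{\em Proof of Theorem \ref{T1}:} By Lemma \ref{L5}, $H_{1/2}(m)\le K_0(1+0.32/n)^m$ with an absolute constant $K_0\ge1$. By Lemma \ref{L4},
\[
H_{\gamma_0}(m)\le K_0(1+\mu/n)^m,\qquad\mu=0.64\gamma_0\le0.96\lambda .
\]
We have $\lambda/(\lambda-\mu)\le25$, $\lambda-\mu\ge\gamma_0/40$, $\alpha\ge\gamma_0/4$, and $\gamma_0^{-\gamma_0}\le e^{1/e}$. So (\ref{eq:mean2}) gives the bound $C(n/k)^{\gamma_0}$. Also $H_{1/2}(m)\le\sqrt n$ by the Cauchy--Schwarz inequality. Using (\ref{eq:mean2}) with $\gamma=1/2$ and $\mu=0$ gives the bound $Cn/\sqrt{\alpha k}$. This proves i).

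For $j\ge1$, apply Lemma \ref{L3} with $k=2^jn$ and $y^2=8(\alpha_1k+1)\ell_j$, where $\ell_j=\log(j(j+1)/\delta)$. The exceptional probabilities sum to at most $\delta$. Outside the exceptional events, for $2^{j-1}n\le l\le2^jn$,
\[
\|\overline x_l-x^*\|_1\le2C\psi_l+\frac{4+\sqrt{8(2\alpha_1l+1)\ell_j}}{\alpha_1l}.
\]
Here $\log2\le\ell_j\le2\log(\log_2(4l/n)/\delta)$ and $\alpha_1\ge2\alpha/n$. This gives ii) when $\alpha_1l\ge1$. When $\alpha_1l<1$, ii) holds because the error is at most $2$.
\hfill$\blacksquare$

\medskip
{\em Proof of Theorem \ref{T2}:} Apply (\ref{eq:dN}) and (\ref{eq:Nclose}) to the stationary solution, and use (\ref{eq:forget}). We find that $k(\overline x_k-x^*)$ differs by a bounded vector from $\sum_{l<k}\xi_l$, where
\[
\xi_l=\frac n\lambda G(A_{\theta(l)}-\overline A)\tilde x_l
\]
is a bounded, stationary, ergodic martingale difference sequence. Define
\begin{align}\label{eq:sigma}
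\sigma^2=\max_{\|\zeta\|_\infty\le1}E(\zeta^T\xi_0)^2=\frac n{\lambda^2}\max_{\|\zeta\|_\infty\le1}\sum_{i=1}^nE\big(\zeta^TG(A_i-\overline A)\tilde x_0\big)^2 .
\end{align}
By convexity the maximum is attained on $\{-1,1\}^n$. Since $\|y\|_1$ is the maximum of $\zeta^Ty$ over this finite set, the asserted limit follows from Proposition \ref{P3}.

For $\|\zeta\|_\infty\le1$ and $j\ge0$,
\[
|\mathrm{Cov}(\zeta^T\tilde x_0,\zeta^T\tilde x_j)|=|\mathrm{Cov}(\zeta^T\tilde x_0,\zeta^TB^j\tilde x_0)|\le(1-\alpha_1)^j .
\]
Hence $E(\zeta^T\xi_0)^2=\lim_kk^{-1}\mathrm{Var}(\sum_{l<k}\zeta^T\tilde x_l)\le2/\alpha_1\le n/\alpha$.

If $A$ is symmetric, then $A_iu=u$ for all $i$. So $\tilde x_0=u$ and $\sigma=0$. Conversely, by Jensen's inequality the right side of (\ref{eq:sigma}) does not increase when $\tilde x_0$ is replaced by $x^*$. Thus $\sigma=0$ implies that $y=A_ix^*-x^*$ does not depend on $i$. For $j\ne i$ we have $y_j=a_{ji}x_i^*-a_{ij}x_j^*$, so $y_i+y_j=0$. As $n>2$, this forces $y=0$. Averaging over $i$ gives $Ax^*=x^*$, whence $x^*=u$ and $a_{ij}=a_{ji}$.

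Finally, let page $1$ link only to page $2$, and let all other pages link only to page $1$. For $\zeta=e_2-(1-\alpha)e_1$ we have $\zeta^TG=\alpha e_2^T$. Moreover,
\[
(A_1x^*)_2-(A_3x^*)_2=x_1^*-x_2^*=\frac{\alpha(1-\alpha)(1-2/n)}{2-\alpha}\ge\frac{\alpha(1-\alpha)}6 .
\]
The terms $i=1,3$ in (\ref{eq:sigma}), with $\tilde x_0$ replaced by $x^*$, give $\sigma^2\ge n\alpha^2(1-\alpha)^4/288$.
\hfill$\blacksquare$

\medskip
{\em Proof of Theorem \ref{T3}:} We construct a web in which branching makes the transported mass fluctuate, while long chains keep these fluctuations from averaging out.

{\em Step 1: One cell.} A cell consists of a top page $b$ that links to the first pages of two disjoint chains $c_1\to\cdots\to c_R$. The last page of each chain links to its own exit page. Put a unit mass at $b$ and let it evolve under the matrices $A_{\theta(l)}$, without teleportation. Let $Y(l)$ be the mass that reaches a given exit at step $l$. We claim that $R$ can be chosen so that
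\begin{align}\label{eq:chi}
\chi\triangleq\sqrt2\,E\sum_l\sqrt{Y(l)}<1 .
\end{align}

Mass enters $c_1$ in packets, one for each selection of $b$ or $c_1$, until $b$ is selected for the first time and emptied. The expected number of packets is $2$. Their total mass $W$ has mean $1/2$ by symmetry. It is not constant: it equals $1/2$ if $b$ is selected before its two successors, and it is at least $3/4$ if $c_1$ is selected twice before the other two pages. Hence $E\sqrt W<1/\sqrt2$.

A packet at $c_i$ moves as a whole to $c_{i+1}$ exactly when $c_i$ or $c_{i+1}$ is selected. Packets never overtake each other, and they stay together once they meet. The sum in (\ref{eq:chi}) depends only on the order of the selections. We may therefore generate this order by independent rate-one Poisson clocks and use a single infinite chain for all $R$, with $c_{R+1}$ as the exit.

Once the last packet has entered, its distance from the first packet performs a symmetric nearest-neighbor walk absorbed at zero. The rate in each direction is $1$ at distance one and $2$ at larger distances. So all packets merge at a finite position almost surely, and $\sum_l\sqrt{Y(l)}=\sqrt W$ for all large $R$. This sum is bounded by the number of packets. Dominated convergence proves (\ref{eq:chi}). Fix such an $R$; both $R$ and $\chi$ are now absolute constants.

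{\em Step 2: The web.} Arrange cells in a complete binary tree with $L$ levels, each exit being the top page of a cell in the next level. Each of the $2^L$ final exits forms a two-cycle with a private partner page. Call such a pair a trap. Add a page $o$ that links to the top page $b_0$ of the first cell. This uses $n_0\le(2R+3)2^L$ pages. The other $n-n_0$ pages, called feeders, link to $o$.

Every walk is in a trap after $D=2+(R+1)L$ steps. So the total PageRank of the traps is at least $(1-\alpha)^D$. By symmetry, each trap $\tau$ has PageRank $x^*(\tau)\le2^{-L}$.

Let $Y_\tau(j,l)$ be the mass entering $\tau$ at step $l$ from a unit mass placed at $b_0$ just after step $j$, again without teleportation. It is a sum, over the steps at which the successive exits are reached, of products of $L$ single-cell amounts. The factors in each product depend on disjoint sets of selections. Subadditivity of the square root and (\ref{eq:chi}) give
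\begin{align}\label{eq:frac}
E\sum_{l>j}\sqrt{Y_\tau(j,l)}\le(\chi/\sqrt2)^L .
\end{align}

{\em Step 3: The error.} Let $x_l'$ solve the recursion in (\ref{eq:alg}) with both $x_0=u$ and the input $u$ restricted to the feeders. Then $x_l'\le x_l$ and $\|x_l-x_l'\|_1=n_0/n$. The mass in $x'$ can reach a trap only through the link $o\to b_0$. At most a unit of mass crosses this link at step $j$, and none unless $\theta(j)\in\{o,b_0\}$. Dropping the factors $1-\alpha_1$, the time average of $x'$ satisfies
\[
\overline x_k'(\tau)\le\sum_{j<k}1_{\{\theta(j)\in\{o,b_0\}\}}\sum_{l>j}Y_\tau(j,l).
\]
Since $Y_\tau(j,l)$ is independent of $\theta(j)$, (\ref{eq:frac}) gives, for $k\le tn$,
\[
E\sum_\tau\min\{x^*(\tau),\overline x_k'(\tau)\}\le\sum_\tau2^{-L/2}E\sqrt{\overline x_k'(\tau)}\le2t\chi^L .
\]
The $\ell_1$ distance between probability vectors is twice the sum of the positive parts of their difference. Therefore
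\[
E\|\overline x_k-x^*\|_1\ge2\big((1-\alpha)^D-n_0/n-2t\chi^L\big).
\]

Choose the least $L$ with $\chi^L\le1/(16t^2)$. Then $L=O(\log(2t))$, so for a large absolute constant $K$ we have $8tn_0\le(2t)^K$ and $2D\le K\log(2t)$. If $\alpha\le1/K$, then
\[
(1-\alpha)^D\ge e^{-2\alpha D}\ge(2t)^{-K\alpha}\ge\frac1{2t}.
\]
If also $n\ge(2t)^K$, then $n_0/n+2t\chi^L\le1/(4t)$. The theorem follows.
\hfill$\blacksquare$

\medskip
For Theorem \ref{T4} we need a converse to Lemma \ref{L2}. It rests on the fact that a rare large value of the state must show up in the martingale $N_k$.

\begin{lemma}\label{L7}
If $0\le\gamma<\gamma'\le1/2$ and $\varepsilon_\alpha(t)=O(t^{-\gamma'})$, then $\Lambda(\gamma)\le\lambda$.
\end{lemma}

{\em Proof:} Constants in this proof depend only on $\alpha,\gamma,\gamma'$. Fix a web and $m\ge0$. Take $x_0=x^*$, so that $Ex_l=x^*$ for all $l$. By the hypothesis and (\ref{eq:Nclose}),
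\begin{align}\label{eq:Nbound}
E\|N_k\|_1\le C(k/n)^{1-\gamma'},\qquad k\ge n .
\end{align}
Put $b=m+n$ and
\[
U_j=\alpha_1\sum_{l=0}^{b-1}(1-\alpha_1)^l\Phi\big((j+1)b,(j+1)b-l\big)u,\qquad j\ge0.
\]
These vectors are iid, $U_j$ is independent of $\mathscr F_{jb}$, and $0\le U_j\le x_{(j+1)b}$. From (\ref{eq:N}) and $G\ge\alpha I$,
\begin{align}\label{eq:spike}
\alpha U_j\le N_{(j+1)b}-N_{jb}+V_j,\qquad V_j\triangleq\alpha_1bx^*+Gx_{jb}\ge0 .
\end{align}
The vector $V_j$ is $\mathscr F_{jb}$-measurable. Its mean $\rho$ does not depend on $j$, and $\|\rho\|_1=\alpha_1b+1\le Cb/n$.

Fix a coordinate $i$, and for the moment let all vectors stand for their $i$th entries. Let $h\ge0$ be an integer, and suppose that $y>0$ satisfies $q\triangleq\mathbb P\{U_0\ge y\}\ge2^{-h}$. Put $M=\lceil1/q\rceil$ and $\tau=\min\{j:U_j\ge y\}$. Then $M\le2^h$, $Mq\le2$, and $\mathbb P\{\tau<M\}\ge1/2$.

Since $\min\{\tau+1,M\}b$ is a stopping time and $|N_k|$ is a submartingale,
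\[
E\big[1_{\{\tau<M\}}|N_{(\tau+1)b}|\big]\le E|N_{Mb}| .
\]
For $j<M$, the independence of $U_j$ and $\mathscr F_{jb}$ gives
\[
E\big[1_{\{\tau=j\}}(|N_{jb}|+V_j)\big]\le q\big(E|N_{Mb}|+\rho\big).
\]
Evaluating (\ref{eq:spike}) at $j=\tau$ on $\{\tau<M\}$, we obtain $\alpha y/2\le3E|N_{2^hb}|+2\rho$. In other words,
\[
\mathbb P\{U_0>y_h\}\le2^{-h},\qquad y_h\triangleq\big(6E|N_{2^hb}|+4\rho\big)/\alpha .
\]
Since $U_0\le y_0+\sum_hy_{h+1}1_{\{U_0>y_h\}}$, it follows that $|U_0|_p\le y_0+\sum_hy_{h+1}2^{-h(1-\gamma)}$.

Now sum over the coordinates and use (\ref{eq:Nbound}):
\begin{align}\label{eq:Ubound}
\sum_i|(U_0)_i|_p\le C\frac bn\sum_{h\ge0}2^{-h(\gamma'-\gamma)}\le C\Big(1+\frac mn\Big).
\end{align}
On the other hand, keep only the $n$ terms with $l\ge m$ in $U_0$. For these, $\overline A^{\,l-m}\ge I/9$ and $(1-\alpha_1)^{l-m}\ge e^{-\lambda}$. Hence
\[
E[U_0\mid\theta(n),\dots,\theta(b-1)]\ge\frac{2\alpha e^{-\lambda}}9(1-\alpha_1)^m\Phi(b,n)u .
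\]
The matrix $\Phi(b,n)$ has the law of $\Phi_m$. By Jensen's inequality and (\ref{eq:Ubound}),
\[
H_\gamma(m)\le C(1+m/n)(1+\lambda/n)^m .
\]
For every $\mu>\lambda$, the right side is at most a constant times $(1+\mu/n)^m$, uniformly in $n$ and $m$.
\hfill$\blacksquare$

\medskip
{\em Proof of Theorem \ref{T4}:} Take the last web in the proof of Theorem \ref{T2} with $n=3$. Since $\sigma>0$, the normal limit in Proposition \ref{P3} gives $\liminf_k\sqrt k\,E\|\overline x_k-x^*\|_1>0$. As $\varepsilon_\alpha$ is nonincreasing, $\varepsilon_\alpha(t)\ge c_\alpha t^{-1/2}$ for all $t\ge1$ and all $\alpha$. Thus $\gamma^*(\alpha)\le1/2$. Together with Theorems \ref{T1} and \ref{T3}, this proves iii).

By (\ref{eq:mean2}), for $\gamma\in(0,1/2]$,
\begin{align}\label{eq:suff}
\Lambda(\gamma)<\lambda\quad\Longrightarrow\quad\varepsilon_\alpha(t)\le Ct^{-\gamma}\ \text{ for all }t\ge1,
\end{align}
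with $C$ depending on $\alpha$ and $\gamma$. If $\Lambda(\gamma)$ vanished for such a $\gamma$, we would have $\gamma^*(\alpha)\ge\gamma$ for all $\alpha$, contrary to iii). So $\Lambda>0$ on $(0,1/2]$. By Lemma \ref{L4}, $\Lambda$ is then convex, strictly increasing, and continuous on $[0,1/2]$. Continuity at $1/2$ uses finiteness on $[0,1)$, and continuity at $0$ uses $\Lambda(\gamma)\le2\gamma\Lambda(1/2)$. The bounds on $\alpha_c$ follow from Lemmas \ref{L5} and \ref{L6}.

The inequality $\alpha>\alpha_c$ means $\Lambda(1/2)<\lambda$, so (\ref{eq:suff}) completes the proof of i).

If $\alpha\le\alpha_c$, let $\hat\gamma\in(0,1/2]$ solve $\Lambda(\hat\gamma)=\lambda$. Then $\gamma^*(\alpha)\ge\hat\gamma$ by (\ref{eq:suff}). If the inequality were strict, Lemma \ref{L7} would give $\Lambda(\gamma)\le\lambda$ for some $\gamma\in(\hat\gamma,1/2)$, which is impossible. This proves ii).
\hfill$\blacksquare$

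\section{Extension to Simultaneous Updates}

The route expansion also gives a size-free bound for the second protocol of \cite{IT,ZCF}. In that protocol, page $i$ is active at time $k$ if $\eta_i(k)=1$, where all the $\eta_i(k)$ are independent Bernoulli variables with mean $\beta\in(0,1]$. In (\ref{eq:alg}), the matrix $A_{\theta(k)}$ is replaced by $A_{\eta(k)}$, where
\[
(A_\eta)_{ij}=\begin{cases}a_{ij},&\text{if }\eta_i=1\text{ or }\eta_j=1,\\ 1-\sum_h\eta_ha_{hj},&\text{if }i=j\text{ and }\eta_i=0,\\ 0,&\text{otherwise},\end{cases}
\]
and $\alpha_1$ is replaced by
\[
\alpha_2=\frac{\alpha(1-(1-\beta)^2)}{1-\alpha(1-\beta)^2}.
\]

\begin{theorem}\label{T5}
Let $\gamma\in(0,1/2]$ satisfy $\gamma(1-\beta)^2<\lambda(1-\beta/2)$. There is a constant $C$, depending only on $\alpha,\beta,\gamma$, such that for every web in $\mathscr W$ and every probability vector $x_0$, the simultaneous protocol satisfies
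\[
E\|\overline x_k-x^*\|_1\le Ck^{-\gamma},\qquad k\ge1 .
\]
\end{theorem}

{\em Proof:} We have $EA_\eta=I+\beta(2-\beta)(A-I)$ and $(1-\alpha_2)^{-1}=1+\lambda\beta(1-\beta/2)$. It follows that $x^*=(1-\alpha_2)(EA_\eta)x^*+\alpha_2u$. So (\ref{eq:mean1}) holds with $\alpha_2$ in place of $\alpha_1$, and with $H_\gamma$ formed from the new matrices.

Along a route, (\ref{eq:entries})--(\ref{eq:Hroute}) remain valid with the functions
\[
f_i(\eta)=\eta_{v_i}+(1-\eta_{v_i})\eta_{v_{i+1}},\qquad g_i(\eta)=\eta_{v_i}+(1-\eta_{v_i})q_i\sum_{w\in O_{v_i}}\eta_w .
\]
The difference $f_i-g_i$ has mean zero and variance $\beta(1-\beta)^2(1-q_i)$. Put $\kappa=1+\beta(1-\beta)^2$. For $z>1$,
\[
|1-s_ig_i+zs_if_i|_2\le\sqrt\kappa+z-1 .
\]
Argue as in Lemma \ref{L4}, with $W_m=\sum_iz^iZ_m(i)$, to get
\[
H_\gamma(m)\le H_{1/2}(m)^{2\gamma}\le\frac z{z-1}\big(\sqrt\kappa+z-1\big)^{2\gamma m}.
\]
By hypothesis, $\kappa^\gamma\le1+\gamma\beta(1-\beta)^2<(1-\alpha_2)^{-1}$. For $z$ close to $1$, the series in (\ref{eq:mean1}) therefore converges uniformly over $\mathscr W$.
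\hfill$\blacksquare$

\begin{remark}
The choice $\gamma=\min\{1/2,\lambda\}$ is admissible for every $\beta$. Thus the rate is $k^{-1/2}$, independently of $n$, whenever $\alpha\ge1/5$. The same rate holds for $\alpha=0.15$ and $\beta\ge1/4$. We do not claim that the condition in Theorem \ref{T5} is necessary.
\end{remark}

\section{Concluding Remarks}

For independent uniform selections, this note answers the question in \cite{ZCF} about the size of the web. The expected $\ell_1$ error of DRPA is bounded in terms of the number of updates per page. The optimal exponent equals $1/2$ at the usual teleportation parameter and is strictly smaller below the threshold $\alpha_c$.

The function $\Lambda$ is not evaluated in closed form, and $\alpha_c$ is only located in an interval. If the trees of large degree in Lemma \ref{L6} are extremal, then $\alpha_c=0.0429\ldots$; we do not know whether they are. For $\alpha\le\alpha_c$, Theorem \ref{T4} gives the exponent but not the lower-order factors in $\varepsilon_\alpha(t)$. The corresponding questions for dependent selections and for communication delays are not treated here.

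\end{document}
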